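# Posterior variances of doubly robust estimators in high dimensions: A phase transition at half the separation threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Antonelli, Papadogeorgou and Dominici average a doubly robust estimator over the posterior distribution of its nuisance parameters, and add its posterior variance to a bootstrap variance. We ask when that posterior variance is finite. For a probit treatment model with any conditionally Gaussian prior, we find the exact tail exponent of each inverse propensity weight on every data set. It is determined by a leverage computed under a nonnegativity constraint. Under the Gaussian process prior proposed with the method, the variance estimator is infinite at every sample size. With $p$ Gaussian covariates and a diffuse prior, the $k$th posterior moment, $k>1$, ceases to exist when $p/n$ passes $1/k$ times the separation threshold of Candès and Sur. We also find the sharp thresholds for ridge priors and for priors that cap the model size. Finally, we identify the exponent seen in any subexponential number of posterior draws, and show that it can differ from the true one. The results apply equally to importance sampling for leave-one-out cross-validation.

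## 1 Introduction

Bayesian regression is increasingly combined with doubly robust estimation of treatment effects. Antonelli et al. (2022), hereafter APD, evaluate the augmented inverse probability weighted estimator at each posterior draw. They report the average, and add the variance across draws to a bootstrap variance to account for estimating the nuisance models. Shin and Antonelli (2023) extend this to heterogeneous effects, and Yiu et al. (2025) evaluate influence functions at posterior draws to correct an entire posterior distribution. All of these procedures divide by a sampled propensity score. APD assume that the resulting weights have bounded posterior variance (their Assumption 2a), and note that constraints on the prior can ensure this. The priors they propose have no such constraints, and it does not appear to have been asked whether the variance then exists.

The closest work concerns case deletion, because a unit's inverse propensity weight is also the importance weight that removes it from the treatment model. Peruggia (1997) showed that in normal linear regression this weight has infinite variance when the unit's leverage exceeds one half. Epifani et al. (2008) gave moment conditions for other models, including logistic regression. Silva and Zanella (2024) showed that infinite variance is typical in high-dimensional linear models, and Vehtari et al. (2024) estimate the tail shape as a diagnostic. For binary responses, Cover (1965), Candès and Sur (2020) and Tang and Ye (2020) located the dimension at which the data become separable. Ghosh et al. (2018) and a recent preprint (arXiv:2612.22195) study posterior moments of the regression coefficients under separation. To our knowledge, no sharp high-dimensional threshold for the weights is known in binary regression.

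In this paper we determine the tails of the weights for the probit link used by APD. We first give a formula that holds on every data set, and then evaluate it in high dimensions. The separation threshold turns out to be the end point of a family of thresholds, one for each moment, and the variance is lost halfway to separation. This happens even when the true propensity score is identically $1/2$. We then ask how much of this can be seen in a limited number of posterior draws.

## 2 Notation, estimators, and assumptions

The data $D$ consist of covariates $X_i$, binary treatments $T_i$ and outcomes $Y_i$ for $i=1,\dots,n$. Write $x_-=\max(-x,0)$ and $x_+=\max(x,0)$, applied coordinatewise, and let $e_i$ be the $i$th coordinate vector. The treatment model is $P(T_i=1\mid X_i)=\Phi(f(X_i))$. Put
$$S_i=2T_i-1,\qquad \eta_i=S_if(X_i),\qquad W_i=1/\Phi(\eta_i),$$
so that $W_i$ is the inverse probability of the treatment received. Let $m_{ti}$ be the modeled outcome mean of unit $i$ under treatment $t$, and let $R_i=S_i(Y_i-m_{T_ii})$. At parameter value $\Psi$, the doubly robust estimator of the average treatment effect is
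$$\Delta(D,\Psi)=\frac1n\sum_{i=1}^n\big(W_iR_i+m_{1i}-m_{0i}\big).\tag{1}$$
APD use its posterior mean as the point estimator, with variance estimator
$$\widehat V=\widehat V_{\rm naive}+\operatorname{Var}_{\Psi\mid D}\,\Delta(D,\Psi).\tag{2}$$
Here $\widehat V_{\rm naive}$ is the bootstrap variance with the posterior held fixed, which involves only the posterior means of the summands in (1). We write $\widehat V_B$ for the version of (2) computed from $B$ draws, and $\Pi(\cdot\mid D)$ for the posterior.

*Conditionally Gaussian prior:* There is a random positive semidefinite matrix $C$ such that $\eta\mid C\sim N(0,C)$ under the prior. Each $C_{ii}$ is positive with positive probability.

*Outcome posterior:* Given $D$, the $m_{ti}$ are independent of $\eta$ and have finite second moments. For no nonzero $w\ge0$ is $w^\top R$ almost surely zero.

The law of $C$ is arbitrary, so the first assumption covers spike and slab, Gaussian process, horseshoe and Laplace priors. The last part of the second assumption excludes exact cancellation in (1). It holds if the outcome model has an intercept and a treatment coefficient with a joint conditional posterior density, as in APD. Neither model needs to be correctly specified.

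## 3 Tails of the weights under the posterior distribution

### 3.1 Nonnegative leverage

Define
$$\xi_i(C)=\min_{w\ge0}\big\{\|w\|^2+(w-e_i)^\top C(w-e_i)\big\},\qquad \xi_i=\operatorname*{ess\,sup}_{C}\ \xi_i(C),\tag{3}$$
where the essential supremum is under the prior. Let $\xi_{\max}=\max_i\xi_i$. We have $0<\xi_i\le1$, and $\xi_i(C)$ is increasing in $C$. Without the constraint $w\ge0$, the minimum would be the ridge leverage $[C(I+C)^{-1}]_{ii}$. We therefore call $\xi_i$ the *nonnegative leverage* of unit $i$.

**Theorem 1.** *Under the assumptions of Section 2, the following hold for every data set.*

*(a) $\Pi(W_i>x\mid D)=x^{-1/\xi_i+o(1)}$ as $x\to\infty$.*

*(b) The point estimator and $\widehat V_{\rm naive}$ are finite. The estimator $\widehat V$ is finite if $\xi_{\max}<1/2$ and infinite if $\xi_{\max}>1/2$.*

*(c) If $\xi_{\max}>1/2$ and the draws are independent, then $\widehat V_B=B^{2\xi_{\max}-1+o(1)}$ almost surely as $B\to\infty$.*

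Thus $W_i$ has a finite $k$th moment if $k\xi_i<1$, and an infinite one if $k\xi_i>1$. The sign constraint arises because the probit likelihood of another unit resists a change in its linear predictor in only one direction. When $\xi_{\max}>1/2$, the ergodic theorem also gives $\widehat V_B\to\infty$ for any ergodic Markov chain, so the reported interval widens without bound as sampling continues.

### 3.2 Gaussian process and basis expansion priors

APD use an additive model in which any subset of covariates can be included. An included covariate receives either a Gaussian process with exponential kernel and a gamma prior on its variance, or a basis expansion with a normal slab. In their sampler the slab variance has an inverse gamma prior.

**Corollary 1.** *(a) Under the Gaussian process prior, if some covariate takes $n$ distinct values, then $\xi_i=1$ for all $i$ and $\widehat V=\infty$.*

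*(b) Under the basis expansion prior with that hyperprior, $\widehat V=\infty$ whenever the matrix of all basis functions has rank greater than $n/2$.*

Part (a) holds even with one covariate. Between them, the two parts cover all three treatment models fitted in the main binary simulations of APD, where $n=100$ and $p=500$. Their consistency theorem for $\widehat V$ is not contradicted, but its moment assumption fails for these priors.

## 4 Phase transitions in high dimensions

From now on the units are independent and $X_i\sim N(0,I_p)$. Treatment depends on the covariates through $U_i=X_i^\top\beta$, where $\|\beta\|=1$, with $P(T_i=1\mid X_i)=\pi(U_i)$ for a fixed function $\pi:\mathbb R\to(0,1)$. For $t=(t_0,t_1)$ and an independent standard normal $Z$, define
$$M(t)=S(t_0+t_1U),\qquad L(t)=E\big[(Z+M(t))_-^2\big],\qquad \kappa_{\rm sep}=\min_tL(t)\le\tfrac12 .$$
The constant $\kappa_{\rm sep}$ is the value of $p/n$ at which the treatment groups become linearly separable (Candès and Sur, 2020; Tang and Ye, 2020).

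The fitted model is $f(x)=\alpha_0+x^\top\alpha$, where $\alpha_0\sim N(0,\sigma_0^2)$ with $\sigma_0$ fixed. If the intercept is omitted, set $t_0=0$ throughout. Given a set of included covariates and an independent slab variance $\sigma_\alpha^2$, the included coefficients are independent $N(0,\sigma_\alpha^2)$. Let $\bar\sigma^2\in(0,\infty]$ be the essential supremum of $\sigma_\alpha^2$.

### 4.1 Priors with unrestricted model size

**Theorem 2.** *Suppose that the full model has positive prior probability, $p/n\to\kappa\in(0,\infty)$, and $p\bar\sigma^2\to\tau^2\in(0,\infty]$. Define*
$$\Lambda(\xi)=\min_t\left\{\frac{\xi L(t)}{\kappa}+\frac{\xi(1+t_1^2)}{(1-\xi)\tau^2}\right\},\qquad \xi^*=\sup\{\xi\in(0,1):\Lambda(\xi)<1\}.$$
*Then $\max_i|\xi_i-\xi^*|\to0$ in probability. In particular, if $\tau=\infty$,*
$$\xi^*=\min(1,\ \kappa/\kappa_{\rm sep}).\tag{4}$$

The case $\tau=\infty$ includes every fixed slab variance and every hyperprior with unbounded support. By (4), with probability tending to one, the weights have a $k$th moment ($k>1$) if $\kappa<\kappa_{\rm sep}/k$, and do not if $\kappa>\kappa_{\rm sep}/k$. The threshold for $\widehat V$ is therefore
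$$\kappa=\kappa_{\rm sep}/2 .$$
It is at most $1/4$, half the threshold for normal linear regression, and lies where the maximum likelihood estimator still exists. For an unbounded hyperprior, $\xi_i$ depends on the covariates only through their column space, so (4) holds for any nonsingular covariate covariance matrix.

Shrinkage moves the threshold. In a balanced randomized experiment, where $\pi\equiv1/2$, the minimum is at $t=0$. Then $\widehat V$ is finite when $1/(4\kappa)+1/\tau^2>1$ and infinite when the inequality is reversed.

### 4.2 Priors with a cap on model size

Giving large models small prior probability does not affect (3), but excluding them does. Define
$$\psi_\xi(x)=E\exp\left\{-\frac{\xi\,(Z+x)_-^2}{2(1-\xi)}\right\}=\Phi(x)+\sqrt{1-\xi}\;e^{-\xi x^2/2}\,\Phi\big(-x\sqrt{1-\xi}\big),$$
$$H(\xi)=\min_tE\big[-\log\psi_\xi(M(t))\big].$$

**Theorem 3.** *Suppose that the models with positive prior probability are exactly those with at most $s$ covariates, and that $\bar\sigma$ is bounded away from zero. Assume that $s\to\infty$, $s=o(n)$, $\beta$ has $o(s)$ nonzero entries, and $s\log(p/s)/n\to c\in(0,\infty)$. Then $\xi_1$ and $\xi_{\max}$ both converge in probability to*
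$$\xi^\dagger=\sup\{\xi\in(0,1):H(\xi)<c\}.$$

The threshold for $\widehat V$ is thus $s\log(p/s)=nH(1/2)$. For $\pi\equiv1/2$ we have $H(\xi)=-\log\{(1+\sqrt{1-\xi})/2\}$, so $H(1/2)\approx0.158$. Taking $t=0$ shows that no other propensity score gives a larger value. As a rough guide, this asymptotic formula permits about three covariates when $n=100$ and $p=500$.

### 4.3 Behavior with a limited number of draws

Theorem 1 lets $B$ grow with the data fixed. The far tail may have very small posterior probability, so a feasible run might see a different exponent. For $j>0$, let $\xi[j]\in(0,1)$ solve
$$\frac{j\xi}{\kappa}+\frac{\xi}{(1-\xi)\tau^2}=1 .$$

**Theorem 4.** *Let $p/n\to\kappa\in(0,\infty)$. Omit the intercept and take the prior $\alpha\sim N(0,\tau^2I_p/p)$ with $\tau<\infty$. Put $v_n=\operatorname{tr}\operatorname{Cov}(\alpha\mid D)$ and $\xi_{\rm run}=v_n/(1+v_n)$.*

*(a) If $x_n\to\infty$ and $\log x_n=o(n)$, then $\Pi(W_1>x_n\mid D)=x_n^{-1/\xi_{\rm run}+o_p(1)}$.*

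*(b) $\xi_{\rm run}\ge\xi[1]-o_p(1)$. If $\pi\equiv1/2$, then also $\xi_{\rm run}\le\xi[\tfrac12+\delta]+o_p(1)$ for some $\delta>0$, which can be chosen locally uniformly in $(\kappa,\tau)$.*

*(c) Suppose that the outcome regression is known and its errors are independent $N(0,\omega^2)$, $\omega>0$, given the covariates and treatments. For $B\to\infty$ independent draws with $\log B=o(n)$,*
$$n\widehat V_B\ge B^{2\xi_{\rm run}-1-o_p(1)}.$$

If $1/(2\kappa)+1/\tau^2<1$, then $\xi[1]>1/2$. The computed variance then exceeds order $1/n$ by a power of $B$, however slowly $B$ grows and even with a perfect outcome model.

In a balanced experiment the true shape is $\xi^*=\xi[1/2]$, which is strictly larger than $\xi[1/2+\delta]$. Subexponential runs therefore understate the tail of a typical weight. On an open set of $(\kappa,\tau)$ they show a shape below $1/2$ although the variance is infinite.

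## 5 Discussion

The existence of the variance estimator (2) is governed by a quadratic program in the data and the prior, and positivity of the true propensity score does not ensure it. The point estimator always exists, and several changes keep the variance finite. Taking $w$ proportional to $e_i$ in (3) gives $\xi_i(C)\le C_{ii}/(1+C_{ii})$, so it suffices to bound the conditional prior variance of $f(X_i)$ by a constant below one. With a logistic link, $W_i\le1+e^{|\eta_i|}$, and any bound on that variance suffices. If the model is to be left unchanged, the posterior mean absolute deviation of (1) is a measure of spread that is always finite. We have not studied the coverage of these alternatives.

Our results do not treat the boundary case $\xi_{\max}=1/2$, and Section 4 assumes Gaussian covariates. For hierarchical priors, we have not determined how many draws are needed before the divergence appears. That number may be very large when the posterior concentrates well, so Corollary 1 is compatible with the good simulation results of APD. It does show that those results describe a variance estimate with no finite limit as the sampler is run longer.

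# Appendices

## A Proof of the tail exponent

The link between Gaussian tails and quadratic programs is classical (Hashorva and Hüsler, 2003). We give a direct argument.

### A.1 Proof of Theorem 1(a)

Let $G_C(y)=E[1\{\eta_i\le-y\}\prod_j\Phi(\eta_j)\mid C]$ under the prior. Then $\Pi(\eta_i\le-y\mid D)$ is proportional to $E\,G_C(y)$. Let $w$ attain $\xi_i(C)$.

For $r\ge0$ we have $\Phi(\eta_j)\le\exp(rw_j\eta_j+r^2w_j^2/2)$ and $1\{\eta_i\le-y\}\le e^{-r(\eta_i+y)}$. Hence
$$G_C(y)\le\exp\{-ry+r^2\xi_i(C)/2\}.$$
Taking $r=y/\xi_i$ gives $E\,G_C(y)\le e^{-y^2/(2\xi_i)}$.

For the lower bound, fix $C$ with $\xi_i(C)>0$ and put $d=C(w-e_i)$. The optimality conditions are $w+d\ge0$ and $w^\top(w+d)=0$. They imply
$$d_-=w,\qquad \xi_i(C)=\|w\|^2+(w-e_i)^\top d=-d_i.\tag{A.1}$$
For $F\ge0$, a Gaussian change of measure gives
$$E[F(\eta)\mid C]=E\Big[F(\eta+rd)\exp\big\{-r(w-e_i)^\top\eta-\tfrac12r^2(w-e_i)^\top C(w-e_i)\big\}\,\Big|\,C\Big].$$
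Take $r=(y+1)/\xi_i(C)$ and restrict to the event $\|\eta\|\le1$. There $\eta_i+rd_i\le-y$, and
$$\prod_j\Phi(\eta_j+rd_j)\ge\prod_j\Phi(-1-rw_j)\ge\exp\{-r^2\|w\|^2/2-O(r)\}.$$
Thus $G_C(y)\ge\exp\{-y^2/(2\xi_i(C))-O(y)\}$. For $0<\xi<\xi_i$, the event $\xi_i(C)>\xi$ has positive probability, so Fatou's lemma gives $e^{y^2/(2\xi)}E\,G_C(y)\to\infty$. Since $-\log\Phi(-y)\sim y^2/2$, part (a) follows.

### A.2 Proof of Theorem 1(b) and (c)

The weight $W_i$ cancels one factor of the likelihood, so its posterior mean is finite. Posterior independence and part (a) now give all the finiteness claims. They also give $E(|\Delta|^k\mid D)<\infty$ for $k<\min(2,1/\xi_{\max})$.

The function $w\mapsto E[\min(|w^\top R|,1)\mid D]$ is continuous and positive on the unit simplex. Hence there is $c_0>0$ with $\Pi(|w^\top R|>c_0\mid D)\ge c_0$ throughout the simplex. Choose $K$ so that $|n^{-1}\sum_i(m_{1i}-m_{0i})|>K$ has posterior probability at most $c_0/2$. Then
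$$\Pi\big(|\Delta|\ge c_0\max_iW_i/n-K\ \big|\ \eta,D\big)\ge c_0/2 .$$
It follows that $\Pi(|\Delta|>x\mid D)\ge x^{-1/\xi_{\max}-o(1)}$, which proves (b).

By this bound and the Borel–Cantelli lemma, $\max_{b\le B}|\Delta^{(b)}|\ge B^{\xi_{\max}-o(1)}$ almost surely. The sample variance is at least $\max_b(\Delta^{(b)}-\Delta^{(1)})^2/(2B)$, which gives the lower bound in (c). The Marcinkiewicz–Zygmund strong law gives $\sum_{b\le B}(\Delta^{(b)})^2=o(B^{2/k})$ for every $k<1/\xi_{\max}$. The naive term converges, so the upper bound follows. ∎

### A.3 Proof of Corollary 1

The exponential kernel matrix at distinct points is positive definite, and the gamma prior has unbounded support. For every $K$, therefore, $C\succeq KI$ with positive probability. Since $\xi_i(KI)=K/(1+K)$, we obtain (a).

For (b), let $P$ project onto the column space of the basis matrix with rows multiplied by the signs $S_i$. For every $K$, $C\succeq KP$ with positive probability. Dropping the constraint in (3) and letting $K\to\infty$ gives $\xi_i\ge P_{ii}$. The $P_{ii}$ sum to the rank, so one of them exceeds $1/2$. ∎

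## B Proof of the threshold for unrestricted model size

### B.1 Preliminaries

Let $A$ have rows $a_j^\top=S_j(1,X_j^\top)$. For a positive definite prior precision $Q$ we have $C=AQ^{-1}A^\top$, and
$$\xi_i(C)=\sup_{u}\frac{(a_i^\top u)_-^2}{\|(Au)_-\|^2+u^\top Qu},\tag{B.1}$$
with $0/0=0$. Indeed, for $w\ge0$,
$$-a_i^\top u\le w^\top(Au)_-+(w-e_i)^\top Au,$$
so the Cauchy–Schwarz inequality bounds the ratio by $\xi_i(C)$. By (A.1), equality holds at $u=Q^{-1}A^\top(w-e_i)$ for the minimizing $w$.

By monotonicity, $\xi_i$ is given by (B.1) with $Q=\operatorname{diag}(\sigma_0^{-2},\bar\sigma^{-2}I_p)$ and $u$ restricted to the permitted models. Fix $\xi\in(0,1)$ and set $z=(1-\xi)/\xi$. Then $\xi_i>\xi$ if and only if some permitted $u$ satisfies
$$\sum_{j\ne i}(a_j^\top u)_-^2+u^\top Qu<z\,(a_i^\top u)_-^2.\tag{B.2}$$

Write $u=(t_0,t_1\beta+b)$ with $b\perp\beta$. Then $a_j^\top u=M_j(t)+g_j^\top b$, where $M_j(t)=S_j(t_0+t_1U_j)$. The $g_j$ are independent standard normal vectors in $\beta^\perp$, independent of all the $(S_l,U_l)$.

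We use the Gaussian min-max theorem (Thrampoulidis et al., 2015; see Miolane and Montanari, 2021, for the form with extra variables). Let $\chi$ be continuous on a product of compact sets, and let $G,\zeta,g$ have independent standard normal entries. Put
$$\mathcal P=\min_{(t,b)}\max_y\{y^\top Gb+\chi(t,b,y)\},\qquad \mathcal A=\min_{(t,b)}\max_y\{\|b\|\zeta^\top y+\|y\|g^\top b+\chi(t,b,y)\}.$$
Then $P(\mathcal P<x)\le2P(\mathcal A\le x)$. If the sets are convex and $\chi$ is convex in $(t,b)$ and concave in $y$, then also $P(\mathcal P>x)\le2P(\mathcal A\ge x)$.

### B.2 Proof of Theorem 2

Condition (B.2) says that the positively homogeneous function
$$F_i(u)=\Big\{\sum_{j\ne i}(a_j^\top u)_-^2+u^\top Qu\Big\}^{1/2}+\sqrt z\,a_i^\top u$$
takes a negative value. Its first term equals
$$\max_{y\ge0,\ \|y\|\le1}\Big\{-\sum_{j\ne i}y_ja_j^\top u+\sqrt{1-\|y\|^2}\,\sqrt{u^\top Qu}\Big\},$$
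and the objective is convex in $u$ and concave in $y$. We apply the min-max theorem to the matrix with rows $-g_j^\top$, $j\ne i$, conditionally on everything else.

Put $r=\|b\|$ and $N(t,r)=\{\sum_{j\ne i}(r\zeta_j-M_j(t))_+^2\}^{1/2}$. When $N(t,r)>0$, maximizing the auxiliary objective over $y$ gives
$$\big\{(N(t,r)+g^\top b)_+^2+u^\top Qu\big\}^{1/2}+\sqrt z\,\{M_i(t)+g_i^\top b\}.\tag{B.3}$$

By Bernstein's inequality and a finite net, the following hold to any fixed accuracy, outside an event of exponentially small probability:

- $N(t,r)/\sqrt n$ is uniformly close on the unit ball to $\bar N(t,r)=\{E(rZ-M(t))_+^2\}^{1/2}$;
- $\|g\|^2/n$ and $\|g_i\|^2/n$ are close to $\kappa$;
- $g^\top g_i/n$ and $U_i/\sqrt n$ are close to zero.

Since $0<\pi<1$, the function $\bar N$ is positive on the unit sphere. By homogeneity, (B.3) therefore applies to every $u\ne0$.

Let $(c_1,c_2)$ be the coordinates of $-b$ along the orthonormalization of $(g,g_i)$. They range over the disc $c_1^2+c_2^2\le r^2$. After division by $\sqrt{\kappa n}$, expression (B.3) is uniformly close on the unit ball to
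$$\bar F=\left\{\Big(\frac{\bar N(t,r)}{\sqrt\kappa}-c_1\Big)_+^2+\frac{r^2+t_1^2}{\tau^2}\right\}^{1/2}-\sqrt z\,c_2 .$$

If $r=0$ and $t\ne0$, then $\bar F>0$. Otherwise rescale to $r=1$, and put $a=\{L(t)/\kappa\}^{1/2}$ and $\lambda=(1+t_1^2)/\tau^2$. The minimum of $\bar F$ over the disc has the sign of
$$\min_{|c_1|\le1}\big\{(a-c_1)_+^2+zc_1^2+\lambda-z\big\}.$$
The unconstrained minimum is attained at $c_1=a/(1+z)$ and equals
$$z\left\{\frac{a^2}{1+z}+\frac\lambda z-1\right\}=z\left\{\frac{\xi L(t)}\kappa+\frac{\xi(1+t_1^2)}{(1-\xi)\tau^2}-1\right\}.$$
When this is negative, the minimizer satisfies $|c_1|<1$.

If $\Lambda(\xi)>1$, compactness shows that $\bar F$ is bounded below by a positive constant on the unit sphere. The first min-max inequality, applied on the sphere, gives $\xi_i\le\xi$. If $\Lambda(\xi)<1$, then $\bar F$ is negative somewhere in the unit ball. The second inequality, applied on the ball, gives $\xi_i>\xi$. Both conclusions fail with exponentially small probability, so they hold for all $i$ simultaneously. Since $\Lambda$ is strictly increasing and tends to zero at zero, the theorem follows. ∎

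## C Proof of the threshold for capped model size

Put $\theta=1/z=\xi/(1-\xi)$. The function $-\log\psi_\xi$ is nonnegative, convex by Prékopa's theorem, and unbounded at $-\infty$. Hence the minimum defining $H$ is attained, and $H$ is strictly increasing with limit zero at zero. It suffices to prove the next two statements, each with probability tending to one.

### C.1 If $H(\xi)>c$, then $\xi_{\max}\le\xi$

A permitted $b$ lies in one of $\binom ps\le e^{cn+o(n)}$ subspaces of dimension at most $s$. Let $G$ have rows $g_j^\top$, and let $\mathbf M(t)=(M_j(t))_{j\le n}$. Gaussian operator norm concentration, a union bound and the law of large numbers give constants $K,c_0>0$ such that, with probability tending to one,
$$\|Gb\|\le K\sqrt n\|b\|,\qquad c_0\sqrt n\|t\|\le\|\mathbf M(t)_-\|\le\|\mathbf M(t)\|\le K\sqrt n\|t\|$$
for all permitted $b$ and all $t$. Also $\max_j|U_j|=o_p(\sqrt n)$.

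Any solution of (B.2) has $\|(Au)_-\|\le\sqrt{1+z}\,|a_i^\top u|$, and hence $\|t\|\le K'\|b\|$ for a constant $K'$. Rescale so that $\|b\|=1$.

Fix $\delta\in(0,1)$. Take a sufficiently fine finite net for $t$, and a net of the same mesh on the unit sphere of each subspace. The total number of pairs is at most $e^{cn+o(n)}$, because $s=o(n)$. A solution of (B.2) yields a pair in the net for which
$$\Gamma:=\Big\{\sum_{j\ne i}(M_j(t)+Z_j)_-^2\Big\}^{1/2}\le\sqrt z\,|Z_i|+\delta\sqrt n,\qquad Z_j=g_j^\top b .$$

For a fixed pair, the $Z_j$ are independent standard normal given all the $(S_j,U_j)$. Use the normal tail bound for $Z_i$, the inequality $(\Gamma-\delta\sqrt n)_+^2\ge(1-\delta)\Gamma^2-\delta n$, and Jensen's inequality. The conditional probability of the last display is then at most
$$2e^{\theta\delta n/2}\prod_{j\ne i}\psi_\xi(M_j(t))^{1-\delta}\le\exp\big[-n\{(1-\delta)H(\xi)-\theta\delta/2-o_p(1)\}\big].$$
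This is uniform in $i$ and in the finitely many $t$, since $-\log\psi_\xi(x)\le\theta(1+x^2)/2$ makes the omitted factor negligible. For small $\delta$, a union bound over the net and the $n$ units proves the claim.

### C.2 If $H(\xi)<c$, then $\xi_1>\xi$

We select covariates in stages so that the linear predictors follow a controlled diffusion. The control is the Föllmer drift (see Lehec, 2013). Stagewise constructions of this general kind go back to work on random perceptrons (Kim and Roche, 1998).

Fix $t$ attaining $H(\xi)$. Put $h(x)=\theta x_-^2/2$ and
$$\mathcal V(r,x)=-\log E\,e^{-h(x+\sqrt{1-r}\,Z)},\qquad d(r,x)=-\partial_x\mathcal V(r,x),\qquad 0\le r\le1 .$$
The function $\mathcal V$ is convex in $x$. Its second derivative is a tilted mean of $h''$ minus a tilted variance of $h'$, and so is at most $\theta$. Thus $d$ is continuous, and $\theta$-Lipschitz in $x$.

Let $\mathcal X_r$ be the diffusion with drift $d$, unit noise and $\mathcal X_0=M(t)$. Since $\partial_r\mathcal V+\frac12\partial_x^2\mathcal V=\frac12d^2$, Itô's formula gives
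$$E\Big[h(\mathcal X_1)+\frac12\int_0^1d(r,\mathcal X_r)^2\,dr\Big]=E\,\mathcal V(0,M(t))=H(\xi)<c .$$
Consider the Euler scheme
$$\mathcal X^{l+1}=\mathcal X^l+d(l/K,\mathcal X^l)/K+Z^l/\sqrt K,\qquad \mathcal X^0=M(t).$$
It converges in $L^2$, uniformly in time, as $K\to\infty$. We can therefore fix $K$ and $y>0$ such that
$$y^2>2E\,h(\mathcal X^K),\qquad \sum_{l=0}^{K-1}c_l<c,\qquad\text{where } c_l=\frac{E\,d(l/K,\mathcal X^l)^2+y^2}{2K}.\tag{C.1}$$

The columns of $A$ for covariates outside the support of $\beta$ are independent standard normal vectors, independent of $\mathbf M(t)$. Split them into $K$ blocks of equal size, discarding any remainder. Start from $x^0=\mathbf M(t)$. At stage $l$, define $d^l\in\mathbb R^n$ by
$$d^l_1=-y\sqrt n,\qquad d^l_j=d(l/K,x^l_j)\quad(j\ne1).$$
From block $l$, select the $s_l=\lfloor sc_l/c\rfloor$ columns with the largest inner products with $d^l$. Add them to $x^l$, each with coefficient $(Ks_l)^{-1/2}$, to obtain $x^{l+1}$.

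The block is independent of the past, and the selection depends only on projections along $d^l$. Consequently
$$x^{l+1}=x^l+\frac1{\sqrt K}\Big(\omega_l\frac{d^l}{\|d^l\|}+P_l\zeta^l\Big).$$
Here $P_l$ projects orthogonally to $d^l$, the vector $\zeta^l$ is standard normal and independent of the past, and $\omega_l$ is $s_l^{-1/2}$ times the sum of the $s_l$ largest projections. Since $p/s\to\infty$, the asymptotics of normal order statistics give
$$\omega_l=\sqrt{2s_l\log(p/s)}\,\{1+o_p(1)\}=\sqrt{2c_ln}\,\{1+o_p(1)\}.$$

We claim that $(x_j^l)_{j\ne1}$ is within $o_p(\sqrt n)$, in Euclidean norm, of independent copies of $\mathcal X^l$ driven by the $\zeta$'s. This holds for $l=0$. If it holds at stage $l$, the Lipschitz property gives $\|d^l\|^2/n\to2Kc_l$. Therefore
$$\big\|x^{l+1}-x^l-d^l/K-\zeta^l/\sqrt K\big\|=o_p(\sqrt n),$$
and the claim holds at stage $l+1$. Summing the first coordinate over the stages as well, we obtain
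$$\frac{x_1^K}{\sqrt n}\to-y,\qquad \frac\theta n\sum_{j\ne1}(x_j^K)_-^2\to2E\,h(\mathcal X^K)<y^2$$
in probability.

Now $x^K=Au$ for a vector $u$ with $\|u\|^2=\|t\|^2+1$, so $u^\top Qu=O(1)$. By (C.1), $u$ uses $\sum_ls_l+o(s)\le s$ covariates for large $n$. Thus (B.2) holds for unit 1. ∎

## D Proof of the exponent seen in a limited run

Put $\rho=p/\tau^2$, $\ell=\log\Phi$ and $J=-\ell''$. Recall that $0<J<1$ and $0<\ell'(x)\le1+|x|$.

We use the logarithmic Sobolev and transportation inequalities in the following form (Otto and Villani, 2000). If the negative log density of $\mu$ has Hessian at least $\rho I$, and $d\mu'/d\mu\propto e^\varphi$, then the quadratic Wasserstein distance satisfies
$$\mathcal W_2(\mu,\mu')\le\rho^{-1}\big(E_{\mu'}\|\nabla\varphi\|^2\big)^{1/2}.\tag{D.1}$$
The mean and the square root of the trace of the covariance are both 1-Lipschitz in $\mathcal W_2$. The argument below is of leave-one-out type. Sáenz and Sur (2026) use such arguments to find the limiting posterior marginals of the coefficients.

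### D.1 Preliminaries and the lower bound in (b)

Let $\nu$ be the posterior without unit 1, with mean $\bar\alpha$ and covariance trace $v$. Strong log-concavity gives $v,v_n\le\tau^2$.

Apply (D.1) with $\mu=\nu$ and $\mu'$ the prior, using $\|A\|=O(\sqrt n)$. This shows that $\|\bar\alpha\|^2\le\bar q$ with probability tending to one, for a constant $\bar q$ that is locally bounded in $(\kappa,\tau)$. Since $X_1$ is independent of $\nu$, it follows that $E_\nu\eta_1^2=O_p(1)$. Applying (D.1) with $\mu$ the full posterior and $\mu'=\nu$ then gives $v_n-v=O_p(n^{-1/2})$.

The Cramér–Rao inequality and $J<1$ give $\operatorname{Cov}(\alpha\mid D)\succeq(A^\top A+\rho I)^{-1}$. By the Marchenko–Pastur law, the trace of the right side converges to the positive solution $v_0$ of
$$\frac{v_0}{\tau^2}+\frac{v_0}{\kappa(1+v_0)}=1 .$$
Since $v_0/(1+v_0)=\xi[1]$, the lower bound in (b) follows.

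### D.2 Proof of (a)

Condition on the other units, write $x=X_1$, and let
$$\mathcal K(\lambda,x)=\log E_\nu\,e^{\lambda x^\top(\alpha-\bar\alpha)}.$$
By (D.1), the corresponding tilted measure $\nu_{\lambda x}$ is within $|\lambda|\|x\|/\rho$ of $\nu$. Gaussian integration by parts and the Gaussian Poincaré inequality give, for $|\lambda|\le\sqrt n$,
$$\partial_\lambda E_x\mathcal K=\lambda\,E_x\operatorname{tr}\operatorname{Cov}(\nu_{\lambda x})=\lambda\{v+O(|\lambda|/\sqrt n)\},\qquad \operatorname{Var}_x\mathcal K\le\lambda^4p/\rho^2 .$$
Hence, for any nonzero $\lambda_n=o(\sqrt n)$,
$$\mathcal K(\lambda_n,x)/\lambda_n^2=v/2+o_p(1).\tag{D.2}$$
This holds for both signs of $\lambda_n$, and therefore with $a_1=S_1x$ in place of $x$.

Put $y_n=\sqrt{2\log x_n}$, and apply (D.2) to rational multiples of $y_n$. Note that $a_1^\top\bar\alpha=O_p(1)$. Passing to subsequences on which these convergences are almost sure and $v$ converges, the Gärtner–Ellis theorem applies. It shows that $\eta_1/y_n$ obeys a large deviation principle under $\nu$, with speed $y_n^2$ and rate $u^2/(2v)$. Now
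$$\Pi(W_1>x_n\mid D)=\frac{E_\nu[\Phi(\eta_1)1\{\Phi(\eta_1)<1/x_n\}]}{E_\nu\Phi(\eta_1)},$$
and the reciprocal of the denominator is $O_p(1)$. For fixed $\epsilon\in(0,1)$ and large $n$, the numerator lies between
$$\Phi\{-(1+2\epsilon)y_n\}\;\nu(1+\epsilon<-\eta_1/y_n<1+2\epsilon)\quad\text{and}\quad x_n^{-1}\,\nu(-\eta_1/y_n\ge1-\epsilon).$$
Letting $\epsilon\to0$ gives the exponent $1+1/v=1/\xi_{\rm run}+o_p(1)$.

### D.3 The upper bound in (b)

Integration by parts under the full posterior gives
$$1=\frac{v_n}{\tau^2}+\frac1p\sum_{i=1}^n\gamma_i,\qquad \gamma_i=\operatorname{Cov}\{\eta_i,-\ell'(\eta_i)\mid D\}\ge0.\tag{D.3}$$
Put $m=a_1^\top\bar\alpha$. By (D.2) with fixed $\lambda$, the law of $\eta_1$ under $\nu$ approaches $N(m,v)$, together with its moment generating function.

The $N(m,v)$ law tilted by $\Phi$ has normalizing constant $\Phi(m/\sqrt{1+v})$. Its variance is therefore $v-v^2J(m/\sqrt{1+v})/(1+v)$. For this law, integration by parts gives $\operatorname{Cov}\{\eta,-\ell'(\eta)\}=1-\operatorname{Var}(\eta)/v$. Hence
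$$\gamma_1=\frac v{1+v}\,J\Big(\frac m{\sqrt{1+v}}\Big)+o_p(1).\tag{D.4}$$

When $\pi\equiv1/2$, we have $m\sim N(0,\|\bar\alpha\|^2)$ given the other units. For $\sigma>0$, Stein's identity gives
$$E\,J(\sigma Z)=\frac1{2\sigma}E\big[|Z|\{\ell'(-\sigma|Z|)-\ell'(\sigma|Z|)\}\big]>\frac12,$$
because $\ell'(-x)-\ell'(x)>x$ for $x>0$.

To verify the last inequality, let $k=\phi(2\Phi-1)-x\Phi(1-\Phi)$, where $\phi=\Phi'$. We must show $k>0$ on $(0,\infty)$. We have $k(0)=k(\infty)=0$ and $k'=2\phi^2-\Phi(1-\Phi)$, so $k'(0)>0=k'(\infty)$. The function $k''/\phi=2\Phi-1-4x\phi$ starts at zero, has derivative $(4x^2-2)\phi$, and tends to one. It is thus first negative and then positive. So $k'$ is first positive and then negative, and $k>0$.

Since $J(0)>1/2$ as well, there is $\delta>0$ with $E\,J(\sigma Z)\ge1/2+\delta$ whenever $\sigma^2\le\bar q$. Define
$$\mathcal E(v)=1-\frac v{\tau^2}-\frac{(1/2+\delta)\,v}{\kappa(1+v)}.$$
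Multiply (D.3) by $\mathcal E(v_n)_-$ and take expectations. Use exchangeability, $\gamma_1\ge\min(\gamma_1,1)$, (D.4), $v_n-v=o_p(1)$ and bounded convergence. The result is
$$\liminf_n E\big[\mathcal E(v_n)_-\,\mathcal E(v_n)\big]\ge0 .$$
Thus $\mathcal E(v_n)_-\to0$ in probability, which is the stated bound.

### D.4 Proof of (c)

Let $\Sigma_B$ be the sample covariance matrix of the $B$ draws of $(W_1,\dots,W_n)$, and fix a small $\epsilon>0$. Apply (a) with $x_n=B^a$ for a fine grid of exponents $a$. With probability tending to one, $\max_bW_1^{(b)}\ge B^{\xi_{\rm run}-\epsilon}$, whereas $W_1^{(1)}=O_p(1)$. Hence
$$(\Sigma_B)_{11}\ge B^{2\xi_{\rm run}-1-3\epsilon}$$
with probability tending to one. By exchangeability and Markov's inequality, the same bound holds for at least half of the diagonal entries.

The second term of $\widehat V_B$ equals $R^\top\Sigma_BR/n^2$, where $R\sim N(0,\omega^2I)$ is independent of $\Sigma_B$. The ratio $R^\top\Sigma_BR/(\omega^2\operatorname{tr}\Sigma_B)$ has Laplace transform at most $(1+2\lambda)^{-1/2}$, so it is bounded away from zero in probability. This proves (c). ∎

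## References

Antonelli, J., Papadogeorgou, G. and Dominici, F. (2022). Causal inference in high dimensions: A marriage between Bayesian modeling and good frequentist properties. *Biometrics* 78. arXiv:1805.04899.

Candès, E. J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.* 48.

Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* 14.

Epifani, I., MacEachern, S. N. and Peruggia, M. (2008). Case-deletion importance sampling estimators: Central limit theorems and related results. *Electron. J. Stat.* 2.

Ghosh, J., Li, Y. and Mitra, R. (2018). On the use of Cauchy prior distributions for Bayesian logistic regression. *Bayesian Anal.* 13.

Hashorva, E. and Hüsler, J. (2003). On multivariate Gaussian tails. *Ann. Inst. Statist. Math.* 55.

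Kim, J. H. and Roche, J. R. (1998). Covering cubes by random half cubes, with applications to binary neural networks. *J. Comput. System Sci.* 56.

Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49.

Miolane, L. and Montanari, A. (2021). The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning. *Ann. Statist.* 49.

Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173.

Peruggia, M. (1997). On the variability of case-deletion importance sampling weights in the Bayesian linear model. *J. Amer. Statist. Assoc.* 92.

*Posterior tail indices and the existence of posterior moments in binary regression under separation* (2026). arXiv:2612.22195.

Sáenz, M. and Sur, P. (2026). Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. arXiv:2601.00091.

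Shin, H. and Antonelli, J. (2023). Improved inference for doubly robust estimators of heterogeneous treatment effects. *Biometrics* 79.

Silva, L. and Zanella, G. (2024). Robust leave-one-out cross-validation for high-dimensional Bayesian models. *J. Amer. Statist. Assoc.* 119.

Tang, W. and Ye, Y. (2020). The existence of maximum likelihood estimate in high-dimensional binary response generalized linear models. *Electron. J. Stat.* 14.

Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: A precise analysis of the estimation error. *Proc. COLT.*

Vehtari, A., Simpson, D., Gelman, A., Yao, Y. and Gabry, J. (2024). Pareto smoothed importance sampling. *J. Mach. Learn. Res.* 25.

Yiu, A., Fong, E., Holmes, C. and Rousseau, J. (2025). Semiparametric posterior corrections. *J. R. Stat. Soc. B* 87.
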